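# Sharp suboptimality bounds for receding horizon quadratic control with an inexact linear model

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nominal receding-horizon linear quadratic controller is built from a model with error $\varepsilon_{\rm m}$, a terminal matrix with error $\varepsilon_{\rm p}$, and a horizon $N$. We determine its worst-case loss up to absolute constants. The worst case is over stabilizable systems of any dimension with weights $Q,R\succeq I$ and a Riccati solution of norm at most $p$, where $p\ge2$. Put $\rho=1-1/p$, $M=\min\{N,p\}$ and $\lambda=1+\ln M$. Suppose that $\varepsilon_{\rm p}\le p$ and that $p\lambda\varepsilon_{\rm m}$ and $\sqrt p\,\rho^N\varepsilon_{\rm p}$ are below an absolute constant. Under unit isotropic noise, the worst-case gap per input is then of order $p^3M\varepsilon_{\rm m}^2+p^2\rho^{2N}\varepsilon_{\rm p}^2$. The worst-case relative gap, over all noise covariances and with the terminal error measured relative to the Riccati solution, is of order $p^2(1+\lambda^2\rho^{2N})\varepsilon_{\rm m}^2+p\rho^{2N}\varepsilon_{\rm p}^2$. For $N\le p$, a modeling error of order $1/(p\lambda)$ can destabilize the loop even when the terminal matrix is exact.

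**Index Terms:** Receding horizon control, model predictive control, modeling error, worst-case performance.

## I. Introduction

Receding-horizon control (RHC) chooses each input by optimizing over $N$ steps of a prediction model, with a terminal cost standing in for the rest of the future. Usually both the model and the terminal cost are inexact. A longer horizon suppresses the terminal error, but gives the modeling error more steps in which to act.

Shi, Tsiamis and De Schutter [1] studied this trade-off in the linear quadratic (LQ) setting. They bound the performance gap by a function $g(\varepsilon_{\rm m},\varepsilon_{\rm p},N)$ [1, Thm. 2, Lem. 7, Thm. 4] and show that $g$ is smallest at $N=1$ or as $N\to\infty$ [1, Thm. 3]. They caution that the actual gap may behave differently, and they ask for tighter bounds.

To see the scale of $g$, take $Q=I$, $R=I$ and $N\ge2$. Let $p$ be the norm of the Riccati solution and $\rho=1-1/p$. With $n$ states, $m$ inputs and noise variance $\sigma_w^2$, the constants of [1] give
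$$g\ge\sigma_w^2\min\{n,m\}\big(p^{35}\varepsilon_{\rm m}^2+p^{19}\rho^{2N}\varepsilon_{\rm p}^2\big),$$
and the hypothesis of [1, Lem. 7] forces $\varepsilon_{\rm m}\le p^{-19}$. This work finds the order of the true worst case, on a much larger range of errors.

*Related work:* For exact models, relaxed dynamic programming gives general suboptimality estimates [2], [3]. The quadratic dependence on the terminal error is studied in [4]. Couthures et al. [5] compute the worst-case sensitivity of the first input to the horizon. Their extremal plants, like ours, are built from shifts.

For inexact models, Liu et al. treat input constraints and nonlinear dynamics [6], [7]. Moldenhauer et al. [8] obtain nonlinear bounds that are uniform in the horizon. These results cover more systems than ours, but they are sufficient conditions, and the loss bound in [8] is not quadratic in the mismatch.

For the infinite-horizon regulator (LQR), quadratic bounds appear in [9]–[11]. For instance, [10] gives $142p^8$ times the squared Frobenius error. A frequency-domain bound for the algebraic Riccati equation appears in [12]. We know of no earlier bound that is sharp jointly in $p$, $N$ and the two errors.

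Our proofs borrow the contraction argument of [2], and Lebesgue constants, strong summability and Fejér's polynomials from Fourier analysis [13]. The inversion of a truncated operator by a perturbation series in a function norm comes from work on Steklov's problem for orthogonal polynomials; see [14].

*Contribution:*

1. Theorem 1 gives upper bounds for stabilizable systems with $Q,R\succeq I$, under explicit smallness conditions on the errors. It needs no controllability, no condition on a dual Riccati equation, and no bound on the system matrices.
2. Theorem 2 gives matching lower bounds over the class with Riccati norm at most $p$, for $p\ge2$, $\varepsilon_{\rm p}\le p$ and every horizon meeting those conditions. Corollary 1 then selects the horizon from the true worst-case gap, up to a constant factor.
3. Theorems 1 and 3 show that, for $N\le p$ and an exact terminal matrix, the largest modeling error tolerated throughout this class has order $1/(p(1+\ln N))$.

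*Outline:* Section II states the problem. Sections III and IV give the upper and lower bounds, and Section V treats identified models. The appendices contain the proofs.

*Notation:* We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\|f\|_2$ for the $\ell^2$ norm of a sequence $(f_k)_{k\ge0}$. The positive constants $c$ and $C$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, are absolute. They may change between statements.

## II. Preliminaries and problem formulation

### A. Preliminaries

The plant is
$$x_{t+1}=A_\star x_t+B_\star u_t+w_t,\qquad x_t\in\mathbb R^n,\ u_t\in\mathbb R^m,\tag{1}$$
where $w_t$ is white noise with covariance $W\ne0$. Starting from the measured state, the controller minimizes
$$\sum_{k<N}(x_k^\top Qx_k+u_k^\top Ru_k)+x_N^\top Px_N\quad\text{subject to}\quad x_{k+1}=\hat Ax_k+\hat Bu_k\tag{2}$$
and applies the first input. This gives the static feedback $u=-K_{\rm RHC}x$ analyzed in [1].

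**Assumption 1.** The pair $(A_\star,B_\star)$ is stabilizable, $Q\succeq I$, $R\succeq I$ and $P\succeq0$.

A stabilizing gain $K$ has average cost $J_K=\operatorname{tr}(WP_K)$, where $x^\top P_Kx$ is its noise-free total cost from $x$. Let $K_\star$ be the LQR gain of the plant, with Riccati solution $P_\star$ and cost $J_\star$. Write $J_{\rm RHC}$ for the cost of $K_{\rm RHC}$, and set it to $+\infty$ if that gain is not stabilizing.

### B. Problem formulation

The upper bounds use parameters that do not depend on coordinates.

**Assumption 2.** The numbers $p>1$ and $\delta,\varepsilon_{\rm p}\ge0$ satisfy
$$P_\star\preceq pQ,\qquad\|\Delta\|\le\frac{\delta}{\sqrt p},\qquad\Delta:=P_\star^{1/2}\big[(\hat A-A_\star)Q^{-1/2},\ (\hat B-B_\star)R^{-1/2}\big],\tag{3}$$
$$-\varepsilon_{\rm p}P_\star\preceq P-P_\star\preceq\varepsilon_{\rm p}P_\star.\tag{4}$$

Throughout, we put
$$\rho=1-\frac1p,\qquad\hat\rho=\rho+\frac{4\delta}p,\qquad M=\min\{N,p\},\qquad\lambda=1+\ln M.\tag{5}$$

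Let $\mathcal C$ be the class of instances, of any dimensions, that satisfy Assumption 1 and
$$\|P_\star\|\le p,\qquad\|\hat A-A_\star\|,\|\hat B-B_\star\|\le\varepsilon_{\rm m},\qquad\|P-P_\star\|\le\varepsilon_{\rm p}.\tag{6}$$
These are the error measures of [1]. Define $\mathcal C'$ by replacing the last condition with (4). Since $P_\star\succeq I$, we have $\mathcal C\subseteq\mathcal C'$. Both classes satisfy Assumption 2 with $\delta=\sqrt2\,p\varepsilon_{\rm m}$.

**Problem 1.** Determine, up to absolute constants,
$$g_{\rm abs}=\sup_{\mathcal C,\ W=\sigma_w^2I}\frac{J_{\rm RHC}-J_\star}{\sigma_w^2\min\{n,m\}},\qquad g_{\rm rel}=\sup_{\mathcal C',\ W\ne0}\frac{J_{\rm RHC}-J_\star}{J_\star}.$$

The first quantity is the best possible bound in terms of $(p,\varepsilon_{\rm m},\varepsilon_{\rm p},N)$ in the setting and normalization of [1].

## III. Suboptimality analysis with an inexact model

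Assumptions 1 and 2 hold throughout this section.

### A. Preparatory performance analysis

Let $\Psi=R+B_\star^\top P_\star B_\star$. Introduce the input $v=\Psi^{1/2}(u+K_\star x)$ and the output $z=(Q^{1/2}x,R^{1/2}u)$. Then take $P_\star^{1/2}x$ as the new state, again denoted by $x$. The noise-free plant becomes
$$x^+=Lx+Gv,\qquad z=Hx+Dv.\tag{7}$$
The Riccati equation and (3) give, for all $x$ and $v$,
$$|Lx+Gv|^2+|z|^2=|x|^2+|v|^2,\qquad|x|^2\le p|z|^2.\tag{8}$$
The model becomes
$$x^+=Lx+Gv+\Delta z=:\hat Lx+\hat Gv,\qquad z=Hx+Dv.\tag{9}$$

A gain $K$ corresponds to $v=-Ex$ with $E=\Psi^{1/2}(K-K_\star)P_\star^{-1/2}$. We measure $E$ by two seminorms:
$$\alpha(E)=\sup_{|x|=1}\Big(\sum_{t\ge0}|EL^tx|^2\Big)^{1/2},\qquad\beta(E)=\sup_{|\omega|=1}\|E(\omega I-L)^{-1}G\|.$$
The following small-gain lemma shows that $\beta$ governs stability and $\alpha$ governs performance.

**Lemma 1.** We have $\alpha(E),\beta(E)\le\sqrt p\,\|E\|$. If $\beta(E)\le1/2$, then $K$ is stabilizing. Its total cost from $x_0$ is $|x_0|^2+\|v\|_2^2$, where
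$$\tfrac49\sum_t|EL^tx_0|^2\le\|v\|_2^2\le4\sum_t|EL^tx_0|^2.\tag{10}$$
Consequently,
$$J_K-J_\star\le4\alpha(E)^2J_\star,\qquad J_K-J_\star\le4\min\{n,m\}\|W\|\|P_\star\|\,p\|E\|^2.\tag{11}$$

### B. Perturbation analysis of the finite-horizon problem

For a model trajectory, let $S_k=\sum_{j<k}|z_j|^2+|x_k|^2$. This is the cost (2) with horizon $k$ and the exact terminal matrix. Let $\mathcal X(\omega)=(\omega I-\hat L)^{-1}$.

**Lemma 2.** Let $\delta\le1/8$ and $\kappa_k=2\delta\sqrt{\min\{k,p\}/p}$. Every model trajectory satisfies
$$(1-\kappa_k)^2S_k\le|x_0|^2+\sum_{j<k}|v_j|^2\le(1+\kappa_k)^2S_k.\tag{12}$$
The model is stabilizable. If $L_\circ$ is its closed-loop matrix under its own LQR gain, then for $k\ge0$ and $|\omega|=1$,
$$\|\hat L^k\|,\|L_\circ^k\|\le2\hat\rho^{k/2},\quad\|\mathcal X\|\le8p,\quad\|\mathcal X\hat G\|\le2\sqrt p,\quad\|D+H\mathcal X\hat G\|\le2.\tag{13}$$

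In the new coordinates the terminal matrix is $F=P_\star^{-1/2}PP_\star^{-1/2}\succeq0$, with $\|F-I\|\le\varepsilon_{\rm p}$. Let $E_N(F)$ be the corresponding RHC gain, and let $E_N=E_N(I)$.

**Proposition 1.** If $\delta\le1/8$ and $\varepsilon_{\rm p}\hat\rho^{N-1}\le1/2$, then
$$\|E_N\|\lesssim\delta\sqrt{M/p},\qquad\|E_N(F)-E_N\|\lesssim\varepsilon_{\rm p}\hat\rho^{N-1}.$$

With Lemma 1, this gives only $\alpha(E_N),\beta(E_N)\lesssim\delta\sqrt M$. The main technical result replaces $\sqrt M$ by a logarithm.

**Proposition 2.** If $\delta\lambda\le c$, then
$$\beta(E_N)\lesssim\delta\lambda,\qquad\alpha(E_N)\lesssim\delta(1+\lambda\hat\rho^N).$$

The logarithm arises because the controller sees the effect of the modeling error on an impulse response only up to time $N$. Cutting off that response forms a Fourier partial sum, which can exceed the full sum by the Lebesgue constant.

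### C. Performance upper bound

**Theorem 1.** There are absolute constants $c$ and $C$ with the following property. Let Assumptions 1 and 2 hold, let $N\ge1$, and put $\tau=\sqrt p\,\varepsilon_{\rm p}\hat\rho^{N-1}$. If $\delta\lambda\le c$ and $\tau\le c$, then $A_\star-B_\star K_{\rm RHC}$ is Schur stable, and
$$J_{\rm RHC}-J_\star\le C\min\{n,m\}\|W\|\|P_\star\|\,(M\delta^2+\tau^2),\tag{14}$$
$$J_{\rm RHC}-J_\star\le C\big[(1+\lambda^2\rho^{2N})\delta^2+\tau^2\big]J_\star.\tag{15}$$
If $\varepsilon_{\rm p}\le p$, the whole statement also holds with $\tau=\sqrt p\,\varepsilon_{\rm p}\rho^{N-1}$.

**Remark 1.** One may take $p=1/\beta_\star$, where $\beta_\star=\underline\sigma(Q)/\|P_\star\|\in(0,1)$ is the parameter of [1]. Then $\rho=1-\beta_\star$. This is the faster of the two rates in [1, Thm. 1], obtained there for an exact controllable model and a horizon beyond the controllability index. Theorem 1 removes the conditions on controllability. For $\varepsilon_{\rm p}\le p$, it also retains this rate under modeling error.

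## IV. Lower bounds and the choice of the horizon

### A. The worst-case gap

**Theorem 2.** There is an absolute constant $c$ with the following property. Let $p\ge2$, $N\ge1$, $\varepsilon_{\rm p}\le p$, $p\lambda\varepsilon_{\rm m}\le c$ and $\sqrt p\,\rho^N\varepsilon_{\rm p}\le c$. Then
$$g_{\rm abs}\asymp p^3\min\{N,p\}\,\varepsilon_{\rm m}^2+p^2\rho^{2N}\varepsilon_{\rm p}^2,\tag{16}$$
$$g_{\rm rel}\asymp p^2(1+\lambda^2\rho^{2N})\,\varepsilon_{\rm m}^2+p\,\rho^{2N}\varepsilon_{\rm p}^2.\tag{17}$$

For $N\le p$, the condition on $\varepsilon_{\rm m}$ can be relaxed by at most a constant factor.

**Theorem 3.** For all $p\ge2$ and $1\le N\le p$, there is an instance in $\mathcal C$ with $P=P_\star$ and $\varepsilon_{\rm m}\le C/(p(1+\ln N))$ for which $K_{\rm RHC}$ is not stabilizing.

In particular, when $P=P_\star$, the modeling error tolerated throughout the class by all horizons has order $1/(p\ln p)$.

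**Remark 2.** The lower bounds concern the class, and an individual plant may do much better. Our examples have one input and $O(N+p)$ states, and several are stabilizable but not controllable. Those for (17) use noise of rank one.

### B. Choice of the prediction horizon

**Corollary 1.** Let $p\ge2$, $0<p(1+\ln p)\varepsilon_{\rm m}\le c$ and $\sqrt p\,\varepsilon_{\rm p}\le c$.

(a) We have $\inf_Ng_{\rm abs}\asymp p^3\varepsilon_{\rm m}^2+p^2\min\{\varepsilon_{\rm p},p\varepsilon_{\rm m}\}^2$. This order is attained by $N=1$ if $\varepsilon_{\rm p}\le p\varepsilon_{\rm m}$. Otherwise it is attained by every $N\ge p\ln(\varepsilon_{\rm p}/(p\varepsilon_{\rm m}))$.

(b) Let $\varepsilon_{\rm p}=0$. Then $g_{\rm rel}\asymp p^2\varepsilon_{\rm m}^2$ for $N=1$ and for $N\ge p\ln(1+\ln p)$. For $\sqrt p\le N\le p$, we have $g_{\rm rel}\asymp p^2(\ln p)^2\varepsilon_{\rm m}^2$.

Part (a) confirms the short-or-long rule of [1] for the true worst case, up to constants, and locates the switch at $\varepsilon_{\rm p}\asymp p\varepsilon_{\rm m}$. Part (b) shows that intermediate horizons can be worse than both extremes by a factor that is unbounded in $p$.

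## V. Application in learning-based control

Suppose that identification from $T$ samples gives $\varepsilon_{\rm m}=c_{\rm ls}/\sqrt T$ on some event. The least-squares analysis in [15] supplies such events with high probability.

**Corollary 2.** Let Assumption 1 hold with $P=0$, and let $p\ge\max\{2,\|P_\star\|\}$. Suppose that
$$T\ge Cc_{\rm ls}^2p^2(1+\ln p)^2,\qquad N\ge1+\frac p2\ln\frac{T}{p\,c_{\rm ls}^2}.$$
On that event, the controller is stabilizing and $J_{\rm RHC}\le(1+Cp^2c_{\rm ls}^2/T)J_\star$.

## VI. Conclusions

Under the conditions of Theorem 2, we have found the worst-case absolute and relative losses of nominal LQ receding-horizon control up to absolute constants. For $N\le p$ and an exact terminal matrix, the worst-case tolerance to modeling error decreases as $1/(1+\ln N)$. We have not optimized the constants. We also do not claim that the logarithm in the condition on $\varepsilon_{\rm m}$ is necessary when $N$ is much larger than $p$.

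## Appendix A. Technical tools

For a sequence $f$, let $\tilde f(\omega)=\sum_kf_k\omega^{-k}$. We write $\|f\|_\infty$ and $\|f\|_1$ for the supremum and the mean of $|\tilde f|$ on the unit circle; both are norms of the *transform*. Let $f^+_k=f_{k+1}$. Let $\Pi$ and $\Pi^\perp$ keep the entries with $k<N$ and $k\ge N$, respectively. Put $q=\lceil p\rceil$. Note that $\rho^p\ge1/4$ for $p\ge2$.

For $|\omega_0|=1$, the mean over the circle of $\min\{N,2/|\omega-\omega_0|\}$ is at most $\pi^{-1}\int_0^\pi\min\{N,\pi/\theta\}\,d\theta=1+\ln N$. This function dominates the Dirichlet kernel, which gives the first inequality below. Parseval's identity gives the second:
$$\|\Pi f\|_s\le(1+\ln N)\|f\|_s\quad(s=1,\infty),\qquad\Big|\sum_kf_k^\top g_k\Big|\le\|f\|_\infty\|g\|_1.\tag{18}$$

Suppose that $f$ depends linearly on $a\in\mathbb R^m$, with $\|f\|_\infty\le\mu|a|$. Parseval's identity also gives
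$$a^\top r_t=\sum_kf_k^\top g_{t+k}\ \text{ for all }a,t\quad\Longrightarrow\quad\|r\|_2\le2\mu\|g\|_2.\tag{19}$$
The factor 2 accounts for passing from real to complex $a$. Relations (8) and (12) extend to complex trajectories by separating real and imaginary parts.

## Appendix B. Proofs of the upper bounds

### A. Proof of Lemma 1

By (8), $\|L\|^2\le\rho$, so $\alpha(E)\le\sqrt p\|E\|$. For $x=(\omega I-L)^{-1}Gv$ we have $Lx+Gv=\omega x$. Hence $|z|=|v|$ and $|x|\le\sqrt p|v|$, which bounds $\beta(E)$.

In closed loop, $-v$ is the sum of $(EL^tx_0)_t$ and the image of $v$ under a causal system of gain $\beta(E)\le1/2$. The triangle inequality on finite time windows gives (10). Summing (8) shows that $x\in\ell^2$, so the loop is stable, and that $\|z\|_2^2=|x_0|^2+\|v\|_2^2$.

The noise covariance in the new coordinates is $P_\star^{1/2}WP_\star^{1/2}$, whose trace is $J_\star$. Thus (11) follows from (10) and $\sum_t\|EL^t\|_F^2\le p\min\{n,m\}\|E\|^2$. ∎

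### B. Proof of Lemma 2

The vector $((z_j)_{j<k},x_k)$ is a sum of two responses of the plant. The first is the response to $(x_0,v)$, with squared norm $|x_0|^2+\sum_{j<k}|v_j|^2$. The second is the response $(x',z')$ from rest, with zero input, to the additive disturbance $d_j=\Delta z_j$, $j<k$. Call its norm $s$.

Each $d_j$ alone produces a response of norm $|d_j|$, so $s\le\sqrt k\|d\|_2$. Summing $|x'_{j+1}-d_j|^2+|z'_j|^2=|x'_j|^2$ also gives
$$s^2\le2\sum_{j<k}|x'_{j+1}||d_j|\le2\sqrt p\,s\|d\|_2.$$
Since $\|d\|_2\le\delta\sqrt{S_k/p}$, we obtain $s\le\kappa_k\sqrt{S_k}$. This proves (12).

Taking $v=0$ in (12) and using (8) shows that $\hat L$ is Schur stable. Letting $k\to\infty$ with $x_0=0$ gives the last two bounds in (13).

Let $V$ be the model's cost matrix under either $v=0$ or its LQR gain. By (12), $(1+2\delta)^{-2}I\preceq V\preceq(1-2\delta)^{-2}I$. Each closed-loop step decreases $x^\top Vx$ by at least $|x|^2/p\ge(1-\hat\rho)x^\top Vx$. This gives the bounds on the powers. Summing them, with $\hat\rho\le1-1/(2p)$, bounds $\mathcal X$. ∎

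### C. Proof of Proposition 1

Let $\mathcal R$ be the Riccati map of the model, and let $F_k=\mathcal R^k(I)$. By (12), $F_k$ lies between $(1+2\delta)^{-2}I$ and $(1-2\delta)^{-2}I$. Hence $|z|^2\ge(1-\hat\rho)x^\top F_{k+1}x$ for all $x$ and $v$.

We argue as in [2]. For $\eta\ge-1$,
$$|z|^2+(1+\eta)x^{+\top}F_kx^+=(1+\eta)\big(|z|^2+x^{+\top}F_kx^+\big)-\eta|z|^2.$$
Minimizing over $v$ gives $\mathcal R((1+\eta)F_k)\preceq(1+\eta\hat\rho)F_{k+1}$ for $\eta\ge0$, and the reverse inequality for $-1\le\eta\le0$. Start from $\eta=\varepsilon_{\rm p}$ and from $\eta=-\min\{1,\varepsilon_{\rm p}\}$. Monotonicity of $\mathcal R$ yields
$$\pm\big(\mathcal R^k(F)-F_k\big)\preceq\varepsilon_{\rm p}\hat\rho^kF_k.$$

Let $\mathcal H(F)$ be the matrix of the form $(x,v)\mapsto|z|^2+x^{+\top}\mathcal R^{N-1}(F)x^+$. Then $E_N(F)=\mathcal H_{vv}^{-1}\mathcal H_{vx}$, and
$$\pm(\mathcal H(F)-\mathcal H(I))\preceq\varepsilon_{\rm p}\hat\rho^{N-1}\mathcal H(I).$$
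The form $\mathcal H(I)$ is the minimum of $S_N$ over $v_1,\dots,v_{N-1}$. It therefore lies between $(1+\kappa_N)^{-2}I$ and $(1-\kappa_N)^{-2}I$. The map $\mathcal H\mapsto\mathcal H_{vv}^{-1}\mathcal H_{vx}$ vanishes at $I$ and has an absolute Lipschitz constant on $\{I/4\preceq\mathcal H\preceq4I\}$. Both claims follow. ∎

### D. Proof of Proposition 2

For $p<2$, Proposition 1 and Lemma 1 suffice. Let $p\ge2$ and $N_0=\lceil p^2\rceil+1$. If $N>N_0$, then $E_N=E_{N_0}(F_{N-N_0})$ with $\|F_{N-N_0}-I\|\lesssim\delta$. Proposition 1 gives
$$\sqrt p\,\|E_N-E_{N_0}\|\lesssim\delta\sqrt p\,e^{-p/2}\lesssim\delta.$$
Also $\lambda\hat\rho^{N_0}\lesssim1$. We may therefore assume $N\le N_0$, so that $1+\ln N\le2\lambda$. All trajectories in Steps 1–6 belong to the model.

*Step 1: A formula for the gain.* Let $S_{vv}$ and $S_{vx}$ be the blocks of the quadratic form $S_N$ in the variables $x_0$ and $(v_0,\dots,v_{N-1})$. Take two trajectories $(\xi,\nu,\zeta)$ and $(x,v,z)$ with $\xi_0=0$, and put
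$$y_k=\Delta^\top(x_{k+1}-\Delta z_k).$$
Polarizing (8) gives $(\xi_{k+1}-\Delta\zeta_k)^\top(x_{k+1}-\Delta z_k)+\zeta_k^\top z_k=\xi_k^\top x_k+\nu_k^\top v_k$. Summing, we get
$$\sum_{k<N}\zeta_k^\top z_k+\xi_N^\top x_N=\sum_{k<N}\big(\nu_k^\top v_k+\xi_{k+1}^\top\Delta z_k+\zeta_k^\top y_k\big).\tag{20}$$
The left side equals $\nu^\top(S_{vv}v+S_{vx}x_0)$, with both inputs restricted to $k<N$.

For a real unit vector $a$, let $\iota_a=(a,0,\dots,0)$. The minimizer of $S_N$ is $-S_{vv}^{-1}S_{vx}x_0$. So the choice $\nu=S_{vv}^{-1}\iota_a$, extended by zero, gives
$$a^\top(v_0+E_Nx_0)=\sum_{k<N}\big(\nu_k^\top v_k+\xi_{k+1}^\top\Delta z_k+\zeta_k^\top y_k\big)\tag{21}$$
for every trajectory $(x,v,z)$.

*Step 2: Truncating the state costs no logarithm.* We claim that any input $\nu$ supported on $k<N$, applied from rest, satisfies
$$\|\zeta\|_\infty\le2\|\nu\|_\infty,\qquad\|\Pi\xi^+\|_\infty\lesssim\sqrt p\,\|\nu\|_\infty.\tag{22}$$
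The first bound follows from (13). The transform of $\Pi\xi^+$ is $\omega(\mathcal X\hat G\tilde\nu-\omega^{-N}\hat L\mathcal X\xi_N)$, so it remains to bound $\mathcal X(\omega)\xi_N$.

For a polynomial $\phi(s)=\sum_j\phi_js^j$, let $\Gamma\phi=\sum_j\hat L^j\hat G\phi_j$. By (12), $|\Gamma\phi|\le2\|\phi\|_2$. We have $\xi_N=\Gamma\phi$ for $\phi(s)=\sum_{j<N}\nu_{N-1-j}s^j$, and $|\phi|\le\|\nu\|_\infty$ on the unit disc.

Write $\phi(s)=\phi(\rho\omega)+(s-\rho\omega)\psi(s)$. Integration over the circle gives
$$\|\psi\|_2\le2(1-\rho^2)^{-1/2}\|\nu\|_\infty\le2\sqrt p\,\|\nu\|_\infty.$$
Since $\xi_N=\hat G\phi(\rho\omega)+(\hat L-\rho\omega I)\Gamma\psi$, we obtain
$$\mathcal X\xi_N=\mathcal X\hat G\,\phi(\rho\omega)+\Big(\frac\omega p\mathcal X-I\Big)\Gamma\psi.$$
Now (13) proves (22).

*Step 3: Test trajectories.* A *test trajectory* starts from rest, with $v_k=\omega_0^kb$ for $k<N$ and $v_k=0$ afterwards. Here $|\omega_0|=1$ and $b$ is a complex unit vector. We claim that
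$$\|z\|_1\lesssim\lambda,\qquad\|\Pi y\|_1+\|\Pi^\perp y\|_1\lesssim\delta\lambda.\tag{23}$$
Since $\|v\|_1\le2\lambda$, (13) gives $\|z\|_1\lesssim\lambda$ and $\|y\|_1\lesssim\delta\lambda$.

Put $\bar x=\mathcal X(\omega_0)\hat Gb$, so that $|\bar x|\le2\sqrt p$. For $k\le N$ we have $x_k=\omega_0^k\bar x-\hat L^k\bar x$. The resolvent identity gives
$$\sum_{k<N}\hat L^{k+1}\bar x\,\omega^{-k}=\omega\hat L(I-\omega^{-N}\hat L^N)\frac{(\mathcal X(\omega)-\mathcal X(\omega_0))\hat Gb}{\omega_0-\omega}.$$
The transforms of both parts of $\Pi x^+$ are thus $O(\sqrt p\min\{N,|\omega-\omega_0|^{-1}\})$. Hence $\|\Pi x^+\|_1\lesssim\sqrt p\,\lambda$. With (18), we get $\|\Pi y\|_1\lesssim\delta\lambda+\delta^2\lambda^2/p\lesssim\delta\lambda$, and (23) follows.

*Step 4: The frequency response.* Apply (20) to an arbitrary $\nu$ supported on $k<N$ and a test trajectory. By (18), (22) and (23),
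$$|v^\top(S_{vv}-I)\nu|\le\|\Pi\xi^+\|_\infty\|\Delta\|\|z\|_1+\|\zeta\|_\infty\|\Pi y\|_1\lesssim\delta\lambda\|\nu\|_\infty.$$
The supremum of the left side over $\omega_0$ and $b$ is $\|(S_{vv}-I)\nu\|_\infty$. For small $c$, a Neumann series gives
$$\|S_{vv}^{-1}f\|_\infty\le2\|f\|_\infty,\qquad\|S_{vv}^{-1}\iota_a-\iota_a\|_\infty\lesssim\delta\lambda.\tag{24}$$

From now on, $\nu=S_{vv}^{-1}\iota_a$. Insert into (21) the steady-state trajectory $v_k=\omega_0^kb$, $x_k=\omega_0^k\bar x$. It has $|z_k|\le2$ and $|y_k|\lesssim\delta$, so
$$|a^\top E_N\bar x|\lesssim\|\nu-\iota_a\|_\infty+\|\Delta\|\|\Pi\xi^+\|_\infty+\delta\|\Pi\zeta\|_\infty\lesssim\delta\lambda.$$
Thus $\hat\beta:=\sup_\omega\|E_N\mathcal X\hat G\|\lesssim\delta\lambda$.

*Step 5: Moving the logarithm beyond the horizon.* We construct a decomposition, linear in $a$, such that
$$\Pi\zeta=\zeta^{(1)}+\zeta^{(2)},\qquad\|\zeta^{(1)}\|_\infty\lesssim1,\qquad\Pi\zeta^{(2)}=0,\qquad\|\zeta^{(2)}\|_\infty\lesssim\lambda\hat\rho^{N/2}.\tag{25}$$
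If $N\le q$, take $\zeta^{(1)}=\zeta$ and $\zeta^{(2)}=-\Pi^\perp\zeta$. Suppose now that $N>q$.

Let $(\xi^\circ,\nu^\circ,\zeta^\circ)$ minimize $\|z\|_2^2-2a^\top v_0$ over trajectories from rest with $v\in\ell^2$. By (12), the minimizer exists and is unique. For all such trajectories,
$$\sum_k\zeta_k^{\circ\top}z_k=a^\top v_0.\tag{26}$$
Applying (26) to the minimizer itself gives $\|\zeta^\circ\|_2\le2$. Applying it to the delayed copies shows that $\zeta^\circ$ is orthogonal to its shifts, so $|\tilde\zeta^\circ|$ is constant. Hence $\|\zeta^\circ\|_\infty\le2$, and (8) gives $\|\xi^\circ\|_\infty\le2\sqrt p$.

From time 1 on, this trajectory follows the model's LQR law. Thus $\xi^\circ_{k+1}=L_\circ\xi^\circ_k$ and $\zeta^\circ_k=H_\circ\xi^\circ_k$ for $k\ge1$, with a matrix $H_\circ$ satisfying $\sum_k|H_\circ L_\circ^kx|^2\le2|x|^2$. The restriction of $\xi^\circ$ to times $k\ge j\ge1$ has transform $\omega^{1-j}L_\circ^{j-1}\tilde\xi^\circ$. In particular,
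$$\|\Pi^\perp\xi^{\circ+}\|_\infty\lesssim\sqrt p\,\hat\rho^{N/2}.$$

Let $\eta$ be the average, over $N-q<j\le N$, of the restrictions of $\zeta^\circ$ to times $k\ge j$. Then $\eta_k=\zeta_k^\circ$ for $k\ge N$. By Cauchy–Schwarz,
$$|\tilde\eta|^2\le\frac1q\sum_{j>N-q}|H_\circ L_\circ^{j-1}\tilde\xi^\circ|^2\le\frac2q|L_\circ^{N-q}\tilde\xi^\circ|^2\lesssim\hat\rho^N.$$

Put $\nu'=\nu-\Pi\nu^\circ$. Apply (20) to the minimizer and a test trajectory, once with horizon $N$ and once in the limit of infinite horizon. Subtracting and using (26) gives
$$v^\top S_{vv}\nu'=\sum_{k\ge N}\big(\xi_{k+1}^{\circ\top}\Delta z_k+\eta_k^\top y_k\big).$$
By (18) and (23), this is $O(\delta\lambda\hat\rho^{N/2})$. So (24) gives $\|\nu'\|_\infty\lesssim\hat\rho^{N/2}$, and the output $\zeta'$ produced by $\nu'$ obeys the same bound.

By causality, $\Pi\zeta=\Pi(\zeta^\circ+\zeta')$. Therefore (25) holds with $\zeta^{(1)}=\zeta^\circ+\zeta'$ and $\zeta^{(2)}=-\Pi^\perp(\eta+\zeta')$.

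*Step 6: The free response.* Let $v=0$ and $x_t=\hat L^tx_0$ with $|x_0|=1$. Lemma 2 gives $\|z\|_2\le2$, $\|y\|_2\lesssim\delta$ and $\|\Pi^\perp y\|_2\lesssim\delta\hat\rho^{N/2}$. Applying (21) from time $t$ gives
$$a^\top E_Nx_t=\sum_k\Big[(\Pi\xi^+)_k^\top\Delta z_{t+k}+\zeta_k^{(1)\top}y_{t+k}+\zeta_k^{(2)\top}(\Pi^\perp y)_{t+k}\Big].$$
By (19), (22) and (25),
$$\hat\alpha:=\sup_{|x_0|=1}\Big(\sum_t|E_N\hat L^tx_0|^2\Big)^{1/2}\lesssim\delta(1+\lambda\hat\rho^N).$$

*Step 7: Return to the plant.* Cauchy–Schwarz on blocks of length $q$ gives
$$|E_N\mathcal Xx|\le\sum_t|E_N\hat L^tx|\le\sqrt q\,\hat\alpha\sum_j|\hat L^{jq}x|\lesssim\sqrt p\,\hat\alpha|x|.$$
A plant trajectory is a model trajectory with additive disturbance $-\Delta z$. For $v\in\ell^2$, it therefore satisfies
$$\|E_Nx\|_2\le\hat\alpha|x_0|+\hat\beta\|v\|_2+C\delta\hat\alpha\|z\|_2,\qquad\|z\|_2^2=|x_0|^2+\|v\|_2^2.$$
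Taking $v=0$ gives $\alpha(E_N)\lesssim\hat\alpha$. Taking $x_0=0$ gives $\beta(E_N)\le\hat\beta+C\delta\hat\alpha\lesssim\delta\lambda$. ∎

### E. Proof of Theorem 1

Write $E=E_N(F)=E_N+(E_N(F)-E_N)$. Lemma 1 and Propositions 1 and 2 give
$$\beta(E)\lesssim\delta\lambda+\tau,\qquad\alpha(E)\lesssim\delta(1+\lambda\hat\rho^N)+\tau,\qquad\sqrt p\,\|E\|\lesssim\delta\sqrt M+\tau.$$
For small $c$ we have $\beta(E)\le1/2$, so (11) applies. To replace $\hat\rho$ by $\rho$, we show that $\delta\lambda\le1/8$ implies
$$\hat\rho^{N-1}\lesssim\rho^{N-1}+\delta p^{-2}.\tag{27}$$

- If $p<2$, use $\hat\rho\le3/4$ and the mean value theorem.
- If $p\ge2$ and $\delta N\le p$, use $\hat\rho\le\rho e^{8\delta/p}$.
- If $p\ge2$ and $\delta N>p$, then $\lambda=1+\ln p$, so $e^{-1/(4\delta)}\le\min\{4\delta,p^{-2}\}$. Hence $\hat\rho^{N-1}\le2e^{-1/(2\delta)}\le8\delta p^{-2}$.

For $p\ge2$, (27) gives $\lambda\hat\rho^N\lesssim1+\lambda\rho^N$. For $p<2$, this is immediate from $\lambda\le2$. This proves (14) and (15). If $\varepsilon_{\rm p}\le p$, then (27) also gives $\sqrt p\,\varepsilon_{\rm p}\hat\rho^{N-1}\lesssim\sqrt p\,\varepsilon_{\rm p}\rho^{N-1}+\delta$. The last assertion follows after decreasing $c$. ∎

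## Appendix C. Proofs of the lower bounds and corollaries

We return to the original coordinates, with $p\ge2$, one input, $Q=I$ and $R=1$. We abbreviate $K_{\rm RHC}$ to $K$.

### A. Building blocks

Call a stable pair $(A,B)$ *flat* if the solution of $V=I+A^\top VA$ satisfies $\|V\|\le p$, $B^\top VA=0$ and $B^\top VB=1$. We use three blocks.

*Delay line.* Let $f_1,\dots,f_\ell$ be real vectors with $|\sum_jf_j\omega^{-j}|=1$ on the circle. The state is $(d,o)$ with $d\in\mathbb R^\ell$, and
$$d_1^+=u/\sqrt p,\qquad d_{j+1}^+=\sqrt\rho\,d_j\quad(j<\ell),\qquad o^+=\sqrt p\sum_j\rho^{(\ell-j+1)/2}f_jd_j.$$
In terms of past inputs, $d_j(t)=\rho^{(j-1)/2}u_{t-j}/\sqrt p$ and $o(t+1)=\rho^{\ell/2}\sum_jf_ju_{t-j}$.

The transfer function from the input to the state has squared norm $(1-\rho^\ell)+\rho^\ell=1$. Hence $B^\top VB=1$ and $B^\top VA^kB=0$ for $k\ge1$. The matrix $A$ ignores $o$, and every $d$ is reachable, so $B^\top VA=0$.

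Represent an initial $d$ by past inputs. By Parseval's identity, the cost of the free response is at most
$$|o|^2+\sum_j\big[p(1-\rho^{\ell-j+1})+p\rho^{\ell-j+1}\big]d_j^2=|o|^2+p|d|^2.$$
So the line is flat. Equality holds for the *plain* line $f=(0,\dots,0,1)$. The plain line of length zero is $o^+=u$.

*Slow mode.* This is the undriven system $s^+=\sqrt\rho\,s$, with $V=p$.

*Slow block.* This is $s^+=\rho s+u/p$, $r^+=\sqrt\rho\,(u-s)$. Substitution shows that it is flat, with $V=\operatorname{diag}(p,1)$.

Form a direct sum of such blocks, in which $k$ flat blocks share the input and the others are undriven. Then $K_\star=0$, $\Psi=1+k$, and $P_\star$ is the direct sum of the matrices $V$.

Under the hypotheses of Theorem 2, the proof of Theorem 1 gives $\beta(E)\le1/2$. So (10) yields
$$x^\top(P_K-P_\star)x\gtrsim\sum_t|KA_\star^tx|^2.\tag{28}$$

Suppose that $P=P_\star$, $\hat B=B_\star$ and $\hat A=A_\star+\Delta_A$. For model trajectories $(x^0,u^0)$ and $(x,u)$, the first from rest, the bilinear form (20) reads
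$$\Psi\sum_{k<N}u_k^0u_k+\sum_{k<N}\Big[x_{k+1}^{0\top}P_\star\Delta_Ax_k+(\Delta_Ax_k^0)^\top P_\star(x_{k+1}-\Delta_Ax_k)\Big].\tag{29}$$

### B. A plant with a large partial sum

Let $M\ge4$, $h=\lfloor M/2\rfloor$ and $\ell=N-1+h$. Set $f_j^{(1)}=c_0/(N-1-j)$ for $0<|N-1-j|\le h$, and zero otherwise. The sums $\sum_{i\le h}\sin(i\theta)/i$ are uniformly bounded [13]. So an absolute constant $c_0>0$ ensures $|\tilde f^{(1)}|\le1$.

By the Fejér–Riesz theorem [16], an even nonnegative trigonometric polynomial is the squared modulus of a real polynomial of the same degree. This provides a real second component $f^{(2)}$, supported on $1,\dots,\ell$, with $|\tilde f^{(1)}|^2+|\tilde f^{(2)}|^2=1$.

Take the driven delay line with this $f$, and let $\gamma$ be the first component of $o$. Add either the slow mode, with pole $\mu=\sqrt\rho$, or the driven slow block, with pole $\mu=\rho$. Let the model add $\varepsilon\gamma$ to $s^+$, and let $P=P_\star$. Then (3) holds with $\delta=p|\varepsilon|$.

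**Lemma 3.** If $\delta\le1/8$, there is a number $\sigma\gtrsim\mu^N\rho^{N/2}\lambda$, independent of $\varepsilon$, such that
$$\Psi Kx_0=p\varepsilon\sigma s_0+O\big(\delta(1+\delta\lambda)|x_0|\big)\tag{30}$$
for every state $x_0$, where $s_0$ is its $s$-component.

*Proof.* Let $u^0$ be the unit impulse. For $k<N$, its response is $\gamma_k^0=c_0\rho^{\ell/2}/(N-k)$ when $k\ge N-h$, and zero otherwise. Put $\sigma=\sum_{k<N}\mu^{k+1}\gamma_k^0$. This has the stated lower bound. Moreover, using Young's inequality for the second estimate,
$$\sum_{k<N}|\gamma_k^0|\lesssim\lambda,\qquad\Big(\sum_{k<N}|s_{k+1}^0|^2\Big)^{1/2}\lesssim\frac{1+\delta\lambda}{\sqrt p}.$$

Consider a model trajectory with $x_0^\top P_\star x_0+\Psi\|u\|_2^2\le1$. By (12), $\sum_{k<N}\gamma_k^2\le2$. Solving the recursion for $s$ and applying Cauchy–Schwarz gives
$$s_{k+1}-\varepsilon\gamma_k=\mu^{k+1}s_0+O\big((\|u\|_2+\delta)/\sqrt p\big).$$
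The second sum in (29) is therefore
$$p\varepsilon\sum_{k<N}\big[s_{k+1}^0\gamma_k+\gamma_k^0(s_{k+1}-\varepsilon\gamma_k)\big]=p\varepsilon\sigma s_0+O\Big(\frac{\delta(1+\delta\lambda+\lambda\|u\|_2)}{\sqrt p}\Big).\tag{31}$$

Taking $x_0=0$ shows, in the notation of Appendix B with $a=1$, that $\|(S_{vv}-I)\iota_1\|_2\lesssim\delta\lambda/\sqrt p$. By (12), $\|S_{vv}^{-1}\|\le2$ and $\|S_{vx}\|\lesssim\delta$. Hence
$$E_N=\iota_1^\top S_{vv}^{-1}S_{vx}=\iota_1^\top S_{vx}+O(\delta^2\lambda/\sqrt p).$$
The first term, applied to $P_\star^{1/2}x_0$, is $\Psi^{-1/2}$ times (31) with $u=0$. Now $E_NP_\star^{1/2}=\Psi^{1/2}K$ and $x_0^\top P_\star x_0\le p|x_0|^2$. Homogeneity gives (30). ∎

### C. Proof of Theorem 2

The upper bounds follow from Theorem 1 with $\delta=\sqrt2\,p\varepsilon_{\rm m}$. For the lower bounds, it suffices to attain each term separately.

*1) The basic modeling term.* Take the slow mode with $B_\star=0$, $\hat A=A_\star$, $\hat B=\varepsilon_{\rm m}$ and $P=p$. By (12), the $(N-1)$th Riccati iterate $V$ of the model lies in $[p/2,2p]$. Thus
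$$K=\frac{\varepsilon_{\rm m}V\sqrt\rho}{1+\varepsilon_{\rm m}^2V}\gtrsim p\varepsilon_{\rm m},\qquad P_K=(1+K^2)p.$$
This gives $g_{\rm rel}\gtrsim p^2\varepsilon_{\rm m}^2$ and $g_{\rm abs}\gtrsim p^3\varepsilon_{\rm m}^2$.

*2) The factor $M$ in (16).* By part 1, we may assume $N\ge2$. Let $h=\lfloor M/2\rfloor$, so that $1\le h<N$. Take a driven plain line $(d,o)$ of length $h+1$. Add an undriven line $(d',o')$ of length $q+h-1$, with $f_{q+i-1}=e_i/\sqrt h\in\mathbb R^h$ for $1\le i\le h$ and all other $f_j$ zero. Let the model add $\varepsilon_{\rm m}o'_i$ to $d_{i+1}^+$, and let $P=P_\star$.

Let $e'_j$ be the unit state in coordinate $d'_j$. From $e'_q$, the output is $o'(k)=\sqrt{p/h}\,\rho^{h/2}e_k$ for $1\le k\le h$, and zero otherwise. Every trajectory from rest has $\Delta_Ax_k^0=0$. By (29), the quadratic part of the cost in $u$ is $2\|u\|_2^2$, and
$$2Ke'_q=\sum_{k=1}^h\frac{\rho^{k/2}}{\sqrt p}\cdot p\varepsilon_{\rm m}\sqrt{p/h}\,\rho^{h/2}\gtrsim p\varepsilon_{\rm m}\sqrt M.$$
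For $j\le q$ we have $A_\star^{q-j}e'_j=\rho^{(q-j)/2}e'_q$. Summing (28) over these states gives $\operatorname{tr}(P_K-P_\star)\gtrsim p^3M\varepsilon_{\rm m}^2$.

*3) The logarithm in (17).* By part 1, we may assume that $\lambda\rho^N$ exceeds a large absolute constant. In particular, $M\ge4$. Apply Lemma 3 with the slow mode, $\varepsilon=\varepsilon_{\rm m}$, and the unit state $e_s$ in coordinate $s$. The main term of (30) dominates, so $|Ke_s|\gtrsim p\varepsilon_{\rm m}\lambda\rho^N$. With $W=e_se_s^\top$ we have $J_\star=p$, and (28) gives $g_{\rm rel}\gtrsim p^2\lambda^2\rho^{2N}\varepsilon_{\rm m}^2$.

*4) The terminal terms.* Let the model be exact. Take a driven plain line of length $N-1$, so that $o(N)=\rho^{(N-1)/2}u_0$. Add an undriven block with state $x'$ and matrix $A'$. Define $P$ by
$$x^\top Px=x^\top P_\star x+\tfrac{\varepsilon_{\rm p}}2(o+\varphi^\top x')^2.$$
The cost (2) equals
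$$x_0^\top P_\star x_0+2\sum_{k<N}u_k^2+\tfrac{\varepsilon_{\rm p}}2\big(\rho^{(N-1)/2}u_0+\varphi^\top A'^Nx'_0\big)^2.$$
Hence
$$Kx=\frac{\varepsilon_{\rm p}\rho^{(N-1)/2}}{4+\varepsilon_{\rm p}\rho^{N-1}}\,\varphi^\top A'^Nx',$$
where the denominator is at most 5.

For (17), use the slow mode with $\varphi^\top x'=\sqrt p\,s$. Then (4) holds. With $W=e_se_s^\top$, (28) gives $g_{\rm rel}\gtrsim p\rho^{2N}\varepsilon_{\rm p}^2$.

For (16), use a plain line of length $N+q$ with $\varphi^\top x'=o'$. Then $\|P-P_\star\|=\varepsilon_{\rm p}$, and $|\varphi^\top A'^k|^2=p\rho^k$ for $1\le k\le N+q$. By (28),
$$\operatorname{tr}(P_K-P_\star)\gtrsim\varepsilon_{\rm p}^2\rho^N\sum_{k=N}^{N+q}p\rho^k\gtrsim p^2\rho^{2N}\varepsilon_{\rm p}^2.\qquad∎$$

### D. Proof of Theorem 3

Use Lemma 3 with the slow block, so that $\Psi=3$. Since $N\le p$, we have $\sigma\ge c_1\lambda$ for an absolute $c_1>0$. Put $C_1=5/c_1$ and $\varepsilon=-C_1/(p\lambda)$.

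The vector $\bar x=(I-A_\star)^{-1}B_\star$ has $s$-component 1 and $|\bar x|^2=2$. For $N$ above an absolute constant $N_1$, we have $M\ge4$ and $\delta=C_1/\lambda\le1/8$, and (30) gives
$$3K\bar x\le-5+O\big(C_1(1+C_1)/\lambda\big)\le-4.$$
It follows that
$$\det(I-A_\star+B_\star K)=\det(I-A_\star)(1+K\bar x)<0.$$
The closed loop therefore has a real eigenvalue greater than 1.

For $N\le N_1$, use the scalar example from [9]: $A_\star=\hat A=1$, $B_\star=1/(p-1)$ and $\hat B=0$. The Riccati equation is $P_\star(P_\star-1)=(p-1)^2$, so $P_\star\le p$. The modeling error is at most $2/p\lesssim1/(p\lambda)$, and the resulting gain $K=0$ is not stabilizing. ∎

### E. Proofs of Corollaries 1 and 2

Under the hypotheses of Corollary 1, Theorem 2 applies to every $N$. For $N\le p$, the right side of (16) is at least a constant multiple of $p^3\varepsilon_{\rm m}^2+p^2\varepsilon_{\rm p}^2$, which is its order at $N=1$. For $N\ge p$, it is at least $p^4\varepsilon_{\rm m}^2$. Whenever $\rho^N\varepsilon_{\rm p}\le p\varepsilon_{\rm m}$, it is at most $2p^4\varepsilon_{\rm m}^2$. Since $\rho^N\le e^{-N/p}$, this proves (a). Part (b) follows by substitution in (17).

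For Corollary 2, the matrix $P=0$ satisfies (4) with $\varepsilon_{\rm p}=1$. The condition on $T$ gives $\delta\lambda\le c$ for $\delta=\sqrt2\,p\varepsilon_{\rm m}$. The condition on $N$ gives $\rho^{N-1}\le\sqrt p\,\varepsilon_{\rm m}$. Hence $\sqrt p\,\rho^{N-1}\le\delta$ and $\lambda\rho^N\le1$, and (15) gives the claim. ∎
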